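# Tight Classical and Quantum Bounds for Optimizing Approximately Convex Functions at Every Noise Level, with Applications to Misspecified Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations are needed to minimize a function at a given distance from convexity. Let $F$ be within $\delta$ of a convex function on a convex body in $\mathbb R^n$, let $\epsilon>2\delta$, and put $\alpha=\epsilon/(\epsilon-2\delta)$. We prove that finding an $\epsilon$-minimizer of $F$ has randomized query complexity $\alpha^n$ and quantum query complexity $\alpha^{n/2}$, up to factors polynomial in $n$, $\alpha$ and the number of bits of accuracy. Earlier work located the end of the polynomial regime near $\delta=\epsilon/n$ and left the rate of growth beyond it undetermined. Our formula also extends to fluctuations that decrease towards the minimum. As an application, we find the long-horizon minimax regret of misspecified stochastic convex bandits in the model of Li and Zhang, including the leading constant, for classical and quantum learners. The upper bounds come from annealing with power-law weights. The lower bounds come from the self-decomposability of the exponential distribution.

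## 1 Introduction

A convex function can be minimized with polynomially many evaluations, while a general function requires exhaustive search. Approximately convex functions interpolate between the two. This paper asks for the cost of global optimization as a function of the distance from convexity.

Let $n\ge2$, and let $\mathcal K$ be a known convex body with $\mathcal B_2(0,1)\subseteq\mathcal K\subseteq\mathcal B_2(0,R)$. Let $f\colon\mathcal K\to\mathbb R$ be convex and $L$-Lipschitz in the $\ell_\infty$ norm, with minimum $f^*$. We can evaluate a measurable function $F$ that satisfies
$$|F(x)-f(x)|\le\delta+\theta\,(f(x)-f^*)\qquad\forall x\in\mathcal K,\tag{1}$$
where $\delta\ge0$ and $0\le\theta<1$ are known. The standard model is $\theta=0$. A positive $\theta$ allows fluctuations that decrease towards the minimum. The goal is an *$\epsilon$-minimizer*, a point $x\in\mathcal K$ with $F(x)\le\inf_{\mathcal K}F+\epsilon$. This is impossible when $\epsilon<2\delta$, because $F$ may be constant except at one point.

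For $\theta=0$ and $\delta$ of order $\epsilon/n$, Belloni et al. [BLNR15] gave an algorithm with $\tilde O(n^{4.5})$ queries. Li and Zhang [LZ22] gave a quantum algorithm with $\tilde O(n^3)$ queries, and asked for quantum algorithms for more general nonconvex optimization and bandit problems. For larger $\delta$, mixing bounds in the style of [AK91, BLNR15] lose a factor $\exp(O(n\delta/\epsilon))$.

Some loss is necessary. Singer and Vondrák [SV15] proved exponential lower bounds for erroneous oracles. Risteski and Li [RL16] ruled out polynomially many classical queries once $\delta$ exceeds $\max\{\epsilon/n,\epsilon^2/\sqrt n\}$ by polylogarithmic factors, with $L$ and $R$ normalized. For exact oracles, recent work gives a nearly quadratic deterministic lower bound [Ker26] and nearly linear quantum lower bounds [Chi26, ACF+26]. To our knowledge, the exponential rate beyond the threshold was not known in either the classical or the quantum model.

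**Contributions.** We determine this rate for every $\epsilon>2\delta$. Quantum algorithms use the evaluation oracle $O_F|x,y\rangle=|x,y+F(x)\rangle$ on real-valued registers, as in [LZ22]. Define
$$\alpha:=\frac{1+\theta}{1-\theta}\cdot\frac{\epsilon}{\epsilon-2\delta}.\tag{2}$$

**Theorem 1.** *Let $\epsilon>2\delta$. An $\epsilon$-minimizer of $F$ can be found with probability at least $0.9$ using*
$$\alpha^{n}\cdot\mathsf P\ \text{ classical queries}\qquad\text{or}\qquad\alpha^{n/2}\cdot\mathsf P\ \text{ quantum queries},$$
*where $\mathsf P=\mathrm{poly}(n,\alpha,\log(2+LR/\epsilon))$.*

*Conversely, on every body $\mathcal K$ as above, if $L\ge16\alpha^3n^5R\epsilon$, then success probability $2/3$ requires*
$$\Omega(\alpha^{n-1}/n)\ \text{ classical queries}\qquad\text{and}\qquad\Omega\big(\sqrt{\alpha^{n-1}/n}\,\big)\ \text{ quantum queries}.$$

To illustrate, take $\theta=0$, with $L$ as in the lower bound and $\log(LR/\epsilon)\le\mathrm{poly}(n)$.

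- Polynomially many queries suffice, in either model, exactly when $\delta=O(\epsilon\log n/n)$.
- With $q$ queries, where $\ln n\ll\ln q\ll n$, the largest tolerable $\delta$ is $(1+o(1))\,\epsilon\ln q/(2n)$ classically. Quantum algorithms tolerate asymptotically twice as much.
- At $\delta=\epsilon/4$, the two complexities are $2^n$ and $2^{n/2}$ up to polynomial factors.

We have not optimized $\mathsf P$, and for $\delta\le\epsilon/n$ the algorithms of [BLNR15, LZ22] are faster than ours.

The quantity $\alpha^n$ bounds a volume ratio. A sublevel set of $F$ lies between two convex sets, and the inner one, which we call the *core*, has at least an $\alpha^{-n}$ fraction of the volume of the outer one. A random walk therefore faces two costs of size $\alpha^n$: the fluctuations slow its mixing, and the core is rare. We use weights under which a single functional inequality controls both, so the factor is paid once. A quantum walk then takes its square root.

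For the lower bound, no query point may do much better than this volume ratio. We achieve that by placing the minimizer in a simplex, according to a distribution built from a decomposition of the exponential law due to Gaver and Lewis [GL80]. Sections 3 and 4 prove the two halves of Theorem 1.

Next suppose that a query returns $F(x)$ plus independent centered noise of variance at most one. The quantum oracle prepares this noisy value coherently.

**Corollary 1.** *Let $\theta=0$ and $2\delta<\epsilon\le1$. With a stochastic oracle, $\alpha^n\epsilon^{-2}\,\mathsf P$ classical or $\alpha^{n/2}\epsilon^{-1}\,\mathsf P$ quantum queries suffice. If $L$ is as in the lower bound of Theorem 1 and $\alpha^{n-1}\ge240n$, then both bounds are tight up to such a factor $\mathsf P$.*

In the bandit model of [LZ22], the learner makes one stochastic query in each of $T$ rounds and separately names a guess $x_i\in\mathcal K$. We allow the mean loss to be misspecified: $F$ is within a known $\delta$ of a continuous convex function $f\colon\mathcal K\to[0,1]$. The regret is $\mathbb E\sum_{i\le T}(F(x_i)-\inf F)$. Let $\mathrm{Reg}_T$ be its minimax value, for the worst body, function and noise.

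**Theorem 2.** *For every $\epsilon\in(2\delta,1]$, with $\alpha=\epsilon/(\epsilon-2\delta)$, quantum learners achieve*
$$\mathrm{Reg}_T\le\epsilon T+\alpha^{n/2}\,\mathrm{poly}(n,\alpha,\log(T/\epsilon)).$$
*Classical learners achieve the same bound with $\alpha^n/\epsilon$ in place of $\alpha^{n/2}$.*

*Moreover, put $\lambda=\ln(\delta T)$ for quantum learners and $\lambda=\ln(\delta\sqrt T)$ for classical learners, and let $\epsilon^*=2\delta/(1-e^{-2\lambda/n})$. If $\lambda/\ln(n\ln T)\to\infty$, $\lambda=O(n)$ and $\epsilon^*\le1/2$, then*
$$\mathrm{Reg}_T=(1+o(1))\,\epsilon^*T.$$

When also $\lambda=o(n)$, the quantum regret is $(1+o(1))\,n\delta T/\ln(\delta T)$. For comparison, misspecification in linear bandits is amplified by about $\sqrt n$ [LSW20]. The proofs are in Section 5.

**Open questions.**

- What is the correct polynomial factor in Theorem 1?
- Our lower bound takes $\epsilon$ polynomially smaller than $L$. Some such condition is needed, by the algorithm of [RL16]. What is the exact rate on the Euclidean ball at low accuracy?
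- How much smaller is the rate if the sublevel sets of $f$ are centrally symmetric?

## 2 Preliminaries

### 2.1 Oracles and convex bodies

We count only queries, and we assume that an algorithm queries its output. Quantum oracles may be controlled and inverted.

Our algorithms also accept *randomized* oracles. A query at $x$ then returns $\omega\sim p_x$, from which a value is read, and assumptions such as (1) must hold for every possible answer. The quantum version is any unitary, controlled on $x$, that prepares $\sum_\omega\sqrt{p_x(\omega)}|\omega\rangle$ from a blank register. Here $\omega$ includes all workspace, and phases are absorbed into the basis vectors $|x,\omega\rangle$.

We use two standard facts about a convex body $K\subseteq\mathbb R^n$.

- **(G1)** If $c$ is the centroid of $K$, then $K-K\subseteq(n+1)(K-c)$.
- **(G2)** If a slab of width $s$ contains half the volume of $K$, then $K$ has width at most $2ns$ in the normal direction.

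For (G2), two cones over the largest parallel section show that the volume is at least its area times the width, divided by $n$.

### 2.2 Classical and quantum walks

Fix a convex body $\Omega$. A *state* is a pair $z=(x,\omega)$ with $x\in\Omega$, and the base measure is $\mu(dz)=dx\,p_x(d\omega)$. From $z$, we propose $z'=(x+\xi,\omega')$ by drawing $\xi$ from a fixed symmetric distribution and querying $x+\xi$.

Let $w$ be a positive weight on states, extended by zero outside $\Omega$. The Metropolis chain $P$ accepts with probability $\min\{1,w(z')/w(z)\}$. Proposals outside $\Omega$ are rejected without a query. The chain is reversible for $\pi=w\mu/Z$, where $Z=\int w\,d\mu$. Its Dirichlet form is $\langle h,(I-P)h\rangle_\pi=\mathcal D_w(h)/Z$, where
$$\mathcal D_w(h):=\frac12\int\mathbb E_{z'}\Big[(h(z)-h(z'))^2\min\{w(z),w(z')\}\Big]\,\mu(dz).$$

We identify $h\in L^2(\pi)$ with the quantum state vector whose amplitudes are $h(z)\sqrt{\pi(z)}$. The constant function $\mathbf 1$ is then $|\pi\rangle$.

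Let the isometry $V$ coherently append $\xi$, $\omega'$ and the acceptance bit. It uses one query. Let the unitary involution $S$ map $(x,\omega,\xi,\omega')$ to $(x+\xi,\omega',-\xi,\omega)$ on acceptance, and act trivially on rejection. Detailed balance gives $V^\dagger SV=P$ on $L^2(\pi)$, as in [Sze04].

We need the following form of phase estimation.

**Fact 1.** *Let $W$ be an isometry, $\Pi$ a projector, and $X=\Pi W$. Suppose that $X^\dagger X\succeq\sigma^2I$. With $O(k)$ uses of $W$, $W^\dagger$ and $2\Pi-I$, one can implement, as a block of a unitary, an operator that on the range of $\Pi$ is within $(k\sigma)^{-2}$ of the projector $X(X^\dagger X)^{-1}X^\dagger$.*

*Proof.* Put $U=(2\Pi-I)(I-2WW^\dagger)$ and $\bar U=k^{-1}\sum_{j<k}U^j$. Prepare a uniform counter $j$, apply $U^j$, flag that the counter is no longer uniform, and undo the first two steps. The flagged block is $I-\bar U^\dagger\bar U$.

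On the range of $\Pi$ we have $(U+U^\dagger)/2=I-2XX^\dagger$. So there $\bar U^\dagger\bar U$ is a function of $XX^\dagger$. It equals $1$ at $0$, and by summing the geometric series it is at most $(ks)^{-2}$ at $s^2>0$. The spectrum of $XX^\dagger$ lies in $\{0\}\cup[\sigma^2,1]$. ∎

### 2.3 Hit-and-run walk

A hit-and-run step in a convex body chooses a uniform direction and moves to a uniform point of the resulting chord. We use it only in the analysis.

Lovász and Vempala [LV06] proved that its conductance is $\Omega(r/(nD))$ in a body of diameter at most $D$ that contains a ball of radius $r$. Cheeger's inequality [LS88] gives the following.

**Proposition 1** ([LV06, LS88]). *Let $x$ be uniform in such a body, and let $x'$ be the result of one hit-and-run step. For every square-integrable $h$,*
$$\operatorname{Var}h(x)\le O\big((nD/r)^2\big)\,\mathbb E\,(h(x)-h(x'))^2.$$

## 3 Algorithms for Optimizing Approximately Convex Functions

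Put $g=f-f^*$, let $G$ be a known upper bound on $g$, and write $K_\tau=\{x\in\mathcal K:g(x)\le\tau\}$. The Lipschitz condition is used only to take $G=2LR$. If $x^\circ$ minimizes $g$, convexity gives
$$x^\circ+s(K_\tau-x^\circ)\subseteq K_{s\tau}\qquad(0\le s\le1).\tag{3}$$

We first solve a normalized problem. We are given $t>0$, $\alpha\ge1$ and an oracle $H$ with
$$g\le H\le\max\{\alpha g,\,t\}.\tag{4}$$
We want a point whose observed value is at most $t$. For every $\tau\ge t$, an answer $H\le\tau$ certifies membership in $K_\tau$, and every point of the core $K_{\tau/\alpha}$ gives such an answer.

We may assume $G\ge2t$. Increasing $\alpha^n$ by a factor of at most $e$, we may also assume that $\Gamma:=\alpha^n=e^a$ for an integer $a\ge1$.

The algorithm has three levels.

- **Low level:** find a point with $H\le\tau$ in a prescribed region, when $K_\tau$ is well rounded.
- **Middle level:** use these searches to keep $K_\tau$ well rounded as $\tau$ decreases.
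- **High level:** reduce (1) to (4) by guessing the optimal value.

### 3.1 Low level: annealing followed by search

We use the following framework. Let $N\ge1$, and let $\hat\ell$ be a known function from states to $[0,N]$. For $b\in[0,N]$, set
$$w_b=\exp(-\max\{\hat\ell,b\}).$$
Let $P_b$, $\pi_b$ and $\mathcal E_b$ be the corresponding Metropolis chain, stationary distribution and Dirichlet form. The weight $w_N$ is constant, so one query prepares $\pi_N$ or $|\pi_N\rangle$. Let $M$ be a known set of marked states.

**Theorem 3** (Annealing and search). *Let $\Lambda\ge1$, and let $m$ be an integer with $m\ge100N^2\ln(3m^2\Lambda)$. Suppose that every real function $h$ with $|h|\le1$ satisfies*
$$\operatorname{Var}_{\pi_b}h\le\Lambda\,\mathcal E_b(h)+m^{-2}\qquad\forall b\in[0,N],\tag{5}$$
$$\|h\|_{\pi_0}^2\le\Lambda\big(\mathcal E_0(h)+\|1_Mh\|_{\pi_0}^2\big)+m^{-2}.\tag{6}$$
*Then a marked state can be found with probability at least $1/(4\ln(3m^2\Lambda))$, using $O(m^3\Lambda)$ classical or $O(m^3\sqrt\Lambda)$ quantum queries.*

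The proof is in Appendix A. It combines quantum annealing by successive projections [SBBK08] with the electric-network approach to quantum search [Bel13, Pid19]. See also [AGJK20].

To apply it, let $t\le\tau\le G$. Let $\Omega$ be a known convex body with $K_\tau\subseteq\Omega\subseteq\mathcal K$. Assume that, in known affine coordinates, $K_\tau$ contains some unit ball and $\Omega$ has diameter at most $D$. For a known region $C\subseteq\mathbb R^n$, take
$$N=\lceil n\ln(\alpha G/\tau)\rceil,\qquad\hat\ell=\min\{j\in\mathbb Z_{\ge0}:H\le\tau e^{j/n}\},\qquad M=\{z:x\in C,\ \hat\ell(z)=0\}.$$
Thus $w_0$ is a discretization of the power law $(\tau/\max\{H,\tau\})^n$.

With probability $1/2$, the proposed displacement is $\xi=0$. Otherwise it is $s$ times a uniform unit vector, where $s\in[-D,D]$ has density proportional to $1/\max\{|s|,s_0\}$ for a small cutoff $s_0$.

**Lemma 1.** *Suppose that $C$ contains at least half the volume of $K_{\tau/\alpha}$. For every $m$, the cutoff $s_0$ can be chosen, from the known parameters alone, so that (5) and (6) hold with*
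$$\Lambda=\Gamma\cdot\mathrm{poly}(n,\alpha,D,N,\log m).$$

The proof is in Appendix B. Since $\ln\Gamma\le N$, a polynomially large $m$ meets the requirement of Theorem 3.

Repeating that algorithm gives a procedure Search$(C)$ with the following properties.

- Any point it returns lies in $C$ and comes with an observed value $H\le\tau$.
- If $C$ contains half of the core, it returns a point except with probability $\gamma$.
- It uses $\Gamma$ classical or $\sqrt\Gamma$ quantum queries, times $\mathrm{poly}(n,\alpha,D,N)\log(1/\gamma)$.

### 3.2 Middle level: rounding by search

Samples from $\pi_0$ may concentrate on a thin part of $K_\tau$, so their covariance need not round it. We instead use the exchange step for barycentric spanners [AK08].

Call $(u,B)$ a *frame for $\tau$* if $B$ is an invertible matrix with columns in $K_\tau-K_\tau$, and
$$K_\tau\subseteq u+B\,[-8n\alpha,8n\alpha]^n.$$

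**Algorithm 1:** Descend$(H,t,\alpha)$

1. Set $\tau\leftarrow G$. Obtain a frame $(u,B)$ for $K_G=\mathcal K$ from its John ellipsoid.
2. While $\tau>t$:
   - (a) Set $\Omega\leftarrow\mathcal K\cap(u+B[-8n\alpha,8n\alpha]^n)$. All searches in this iteration use this $\Omega$ and the coordinates of the present frame, suitably rescaled.
   - (b) Set $\tau\leftarrow\max\{\tau/2,t\}$, then $B\leftarrow B/2$ and $u\leftarrow$ Search$(\mathbb R^n)$.
   - (c) While Search$(\{x:\|B^{-1}(x-u)\|_\infty>2\})$ returns a point $x$, choose $i$ with $|(B^{-1}(x-u))_i|>2$ and replace column $i$ of $B$ by $x-u$.
3. Return $u$.

**Lemma 2.** *Under (4), Algorithm 1 returns a point with observed value at most $t$, except with probability $\gamma$. It uses $\Gamma$ classical or $\sqrt\Gamma$ quantum queries, times $\mathrm{poly}(n,\alpha,\log(G/t),\log(1/\gamma))$.*

*Proof.* Assume that no search fails. We show that every iteration that starts with a frame also ends with one.

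Work in the coordinates of the old frame, and let $\tau$ be the new level. By (3), $K_\tau-K_\tau$ contains the vectors $\pm e_i/2$, and hence a ball of radius $1/(2\sqrt n)$. By (G1), $K_\tau$ contains a ball of radius $1/(2\sqrt n(n+1))$. The diameter of $\Omega$ is at most $16\alpha n^{3/2}$. So Search applies with $D=O(\alpha n^3)$.

All returned points lie in $K_\tau$, so the columns of $B$ remain in $K_\tau-K_\tau$. Each exchange more than doubles $|\det B|$. In the old coordinates, this determinant starts at $2^{-n}$ and never exceeds $(16\alpha n^{3/2})^n$. There are therefore $O(n\log(n\alpha))$ exchanges.

When step (c) ends, more than half of $K_{\tau/\alpha}$ lies in $u+B[-2,2]^n$. By (G2), its width in each new coordinate is at most $8n$. By (3), the corresponding widths of $K_\tau$ are at most $8n\alpha$. As $u\in K_\tau$, the pair $(u,B)$ is a frame.

There are $O(\log(G/t))$ iterations. A union bound over the searches completes the proof. ∎

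### 3.3 High level: guessing the optimal value

*Proof of the upper bounds in Theorem 1.* Let $\alpha$ again be given by (2), and put $F_0=f^*-\delta$. Condition (1) reads
$$(1-\theta)g\le F-F_0\le(1+\theta)g+2\delta.$$
In particular $F_0\le\inf F$.

Let $\epsilon_k=2^k\epsilon$. For decreasing $k$, we find a point with observed value at most $F_0+\epsilon_k$. We start at the least $k\ge0$ with $\epsilon_k\ge G+\delta$, where every value is at most $F_0+2\epsilon_k$.

Suppose that we have observed a value $v\le F_0+2\epsilon_k$. Put $s=(\epsilon_k-2\delta)/(n+1)$, and consider the $O(n\alpha)$ guesses
$$\beta=v-js,\qquad0\le j\le\lceil2\epsilon_k/s\rceil.$$
One of them lies in $[F_0-s,F_0]$. For that guess, define
$$H=\frac{F-\beta}{1-\theta},\qquad t=\frac{\epsilon_k}{1-\theta},\qquad\alpha'=\frac{1+\theta}{1-\theta}\cdot\frac{\epsilon_k}{\epsilon_k-2\delta-s}\le\Big(1+\frac1n\Big)\alpha.$$
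Then
$$g\le H\le\frac{(1+\theta)g+2\delta+s}{1-\theta}=\frac{\epsilon_k-2\delta-s}{\epsilon_k}\,\alpha'g+\frac{2\delta+s}{\epsilon_k}\,t\le\max\{\alpha'g,t\}.$$
So (4) holds, and Lemma 2 gives a point with observed value at most $\beta+\epsilon_k\le F_0+\epsilon_k$.

We run Algorithm 1 for every guess and keep the best observed value. To handle wrong guesses, we clip $\hat\ell$ at $N$ and stop each run at the query bound of Lemma 2. Since $(\alpha')^n\le e\alpha^n$, the total cost is as claimed. Failure probability $\gamma$ costs an additional factor $\mathrm{polylog}(1/\gamma)$. ∎

## 4 Lower Bounds for Optimizing Approximately Convex Functions

Assume $\alpha>1$, and put
$$\rho=1-1/\alpha,\qquad J=\lceil2(\alpha-1)n\rceil\le2\alpha n,\qquad\Delta=\Big\{x\ge0:\sum_ix_i\le1\Big\}\subseteq\mathcal K.$$
Inequalities between vectors are coordinatewise. If the minimizer is $y\in\Delta$, our instances will reveal it only near points $x\ge\rho y$. The next lemma makes this unlikely for every $x$.

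**Lemma 3.** *There is a random $y\in\Delta$ such that every $x\ge0$ with $\sum_ix_i\le1+1/J$ satisfies*
$$\Pr[\rho y\le x]\le30J\alpha^{-n}.$$

*Proof.* We may assume $\alpha^{-n}\le1/4$, since otherwise the bound exceeds one.

Let $Y_1,\dots,Y_n$ be independent. Each is zero with probability $1/\alpha$ and is a standard exponential variable otherwise. This is the law in [GL80]: adding it to an independent exponential variable of mean $1/\alpha$ gives a standard exponential variable. For $c\ge0$,
$$\mathbb E\big[e^{\alpha Y_i}1_{Y_i\le c}\big]=\frac1\alpha+\rho\int_0^ce^{(\alpha-1)s}\,ds=\frac1\alpha\,e^{(\alpha-1)c}.\tag{7}$$

The sum $\Sigma=\alpha\sum_iY_i$ has mean $(\alpha-1)n\le J/2$, and it vanishes with probability $\alpha^{-n}$. Thus $\Pr[0<\Sigma\le J]\ge1/4$. Choose $j\in\{1,\dots,J\}$ such that the event $j-1<\Sigma\le j$ has probability at least $1/(4J)$. Let $y=\alpha Y/j$, conditioned on this event. Then $y\in\Delta$.

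The inequality $\rho y\le x$ means $Y_i\le jx_i/(\alpha-1)$ for all $i$. By (7),
$$\Pr[\rho y\le x]\le4J\,e^{-(j-1)}\prod_{i=1}^n\frac{e^{jx_i}}{\alpha}\le4e^2J\alpha^{-n}.\qquad∎$$

**Lemma 4.** *There are a fixed function $\bar F$ on $\mathbb R^n$, random functions $f,F$, and a random set $A$ with the following properties.*

1. *The function $f$ is convex, and (1) holds on $\mathbb R^n$. Both $f$ and $F$ attain their minima in $\Delta$.*
2. *We have $0\le f\le\epsilon/(1-\theta)$ on $\Delta$. On $\mathcal B_2(0,R)$, the function $f$ is $16\alpha^3n^{4.5}R\epsilon$-Lipschitz in $\ell_\infty$.*
3. *Outside $A$ we have $F=\bar F\ge\min F+\epsilon$. Everywhere, $|F-\bar F|\le\epsilon$.*
4. *For every $x\in\mathbb R^n$, we have $\Pr[x\in A]\le p:=60n\alpha^{1-n}$.*

*Proof.* Take $y$ from Lemma 3. For $u\in\Delta$, let
$$\varphi(u)=\min\{c\in[0,1]:u\ge(1-c)y\}.$$
This is a continuous convex function with values in $[0,1]$, and $\varphi(y)=0$. Define its Moreau envelope and a reference function by
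$$\Phi(x)=\min_{u\in\Delta}\big\{\varphi(u)+(nJ)^2\|x-u\|_2^2\big\},\qquad\Psi(x)=1+(nJ)^2\operatorname{dist}(x,\Delta)^2.$$
Then $\Phi$ is convex, $\Phi(y)=0$, and $\Psi-1\le\Phi\le\Psi$. Set
$$A=\{\Phi\le\Psi-\rho\},\qquad f=\frac{\epsilon\,\Phi}{1-\theta},\qquad\bar F=\epsilon\Psi-\delta,\qquad F=\begin{cases}\epsilon\Phi-\delta&\text{on }A,\\ \bar F&\text{elsewhere.}\end{cases}$$
Since $y\in A$, we have $\min F=F(y)=-\delta$. Property 3 follows.

As $f^*=0$, condition (1) says $(1-\theta)f-\delta\le F\le(1+\theta)f+\delta$. This is clear on $A$, and the left inequality is clear elsewhere. Outside $A$ we have $\Phi>\Psi-1+1/\alpha$, so (2) gives
$$(1+\theta)f\ge\epsilon(\Psi-1)+(\epsilon-2\delta)=F-\delta.$$
This proves Property 1.

The gradient of $\Phi$ is $2(nJ)^2(x-u)$, where $u$ is the minimizer in its definition. On $\mathcal B_2(0,R)$, its $\ell_1$ norm is at most $4\sqrt n(nJ)^2R$. Property 2 follows from $J\le2\alpha n$ and $1/(1-\theta)\le\alpha$.

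For Property 4, let $\bar x$ be the Euclidean projection of $x$ onto $\Delta$. Every $u\in\Delta$ satisfies
$$\|x-u\|_2^2\ge\operatorname{dist}(x,\Delta)^2+\|u-\bar x\|_2^2.$$
If $x\in A$, some $u\in\Delta$ therefore has $\varphi(u)+(nJ)^2\|u-\bar x\|_2^2\le1-\rho$. Hence
$$\rho y\le u\le\bar x+\frac{1}{nJ}(1,\dots,1).$$
The vector on the right does not depend on $y$, and its coordinates sum to at most $1+1/J$. Lemma 3 applies. ∎

**Lemma 5.** *On the instances of Lemma 4, the probability that an algorithm with $q$ queries outputs a point of $A$ is at most the following.*

| Oracle | Classical | Quantum |
|---|---|---|
| Exact | $(q+1)p$ | $(1+2q)^2p$ |
| Standard Gaussian noise | $p+\tfrac12\epsilon\sqrt{qp}$ | $(1+\sqrt2\,\epsilon q)^2p$ |

*Proof.* We compare each run with the run on $\bar F$, which is independent of $A$.

With exact classical queries, the two runs agree until a query enters $A$. A union bound gives the first entry. With Gaussian noise, the relative entropy of the reference transcript with respect to the true one has expectation at most $q\epsilon^2p/2$. Pinsker's inequality gives the other classical entry.

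For the quantum entries we use the hybrid argument [BBBV97]. Suppose that the two oracles agree outside $A$ and differ by at most $\beta$ in operator norm. Let $\psi_i$ be the states of the reference run before its queries. The final states differ by at most $\beta\sum_{i\le q}\|1_A\psi_i\|$, and $\mathbb E\|1_A\psi_i\|^2\le p$. Minkowski's inequality bounds the probability by $(1+\beta q)^2p$.

For the exact oracle, take $\beta=2$. For the noisy oracle, let $\phi_v$ be the square root of the $\mathcal N(v,1)$ density. Choose the unitary that swaps $\phi_{F(x)}$ with an orthogonal blank state and fixes their orthogonal complement. Since $\|\phi_v-\phi_{v'}\|\le|v-v'|/2$, two such unitaries differ by at most $2\sqrt2\,\|\phi_v-\phi_{v'}\|\le\sqrt2\,|v-v'|$. Take $\beta=\sqrt2\,\epsilon$. ∎

*Proof of the lower bounds in Theorem 1.* Apply Lemma 4 with an accuracy slightly larger than $\epsilon$, chosen so that $p$ at most doubles and $f$ is $L$-Lipschitz. Every $\epsilon$-minimizer then lies in $A$. The first row of Lemma 5 gives both bounds. ∎

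**Minimizing the underlying convex function.** For $\theta=0$, our algorithm also guarantees $f(x)\le f^*+\epsilon$, which is the objective in [RL16]. For bounded $\alpha$, this objective has the same exponential rate over worst-case bodies.

To see this, let $r=\lceil\sqrt n\rceil\ge4$ and $\epsilon'=\epsilon/(1-3/r)$. On a product of simplices of dimensions $n-r$ and $r$, take
$$f(x,x')=\epsilon'\max\{\varphi(x),\,1-x'_k\}.$$
Here $k\in[r]$ is uniform, and $\varphi$ is built from Lemma 3 with $\rho=2\delta/\epsilon'$. Put $F=f$ where $x\ge\rho y$, and $F=\epsilon'-\delta$ elsewhere.

A good output needs $x'_k\ge3/r$, which has probability at most $1/3$ in the reference run. The proof of Lemma 5 therefore gives the same bounds with $n-r$ in place of $n$ and $\alpha/(1+3(\alpha-1)/r)$ in place of $\alpha$. These are $\Omega(\alpha^{n-O(\sqrt n)}/n)$ and its square root.

## 5 Misspecified Zeroth-Order Stochastic Convex Bandits

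We follow the reduction of [LZ22], which combines mean estimation with phases of increasing accuracy.

**Proposition 2** ([Mon15], with median amplification). *The mean of a random variable of variance at most one can be estimated within $\iota$, except with probability $\gamma$, using $\tilde O(\iota^{-1})\log(1/\gamma)$ calls to a unitary that prepares its distribution and to the inverse of that unitary.*

Classically, the median of means does this with $O(\iota^{-2}\log(1/\gamma))$ samples.

*Proof of Corollary 1.* Let $\iota=(\epsilon-2\delta)/(2n+2)=\epsilon/(2(n+1)\alpha)$. Suppose first that we have a randomized oracle whose answers are always within $\iota$ of $F$. It satisfies (1) with $\delta+\iota$ in place of $\delta$, which multiplies $\alpha$ by $1+1/n$.

Section 3 finds a point with observed value at most $f^*-\delta-\iota+\epsilon$. At that point, $F\le f^*-\delta+\epsilon\le\inf F+\epsilon$.

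Implement this oracle by mean estimation, deferring measurements in the quantum case. The resulting unitary is within $O(\sqrt\gamma)$ of one that always gives accurate answers. If the algorithm makes $q$ calls, it suffices to take $\gamma$ much smaller than $q^{-2}$. This proves the upper bounds.

For the lower bounds, the hypothesis gives $p\le1/4$. Apply the second row of Lemma 5 at an accuracy slightly larger than $\epsilon$. ∎

*Proof of Theorem 2.* Run the algorithm of Corollary 1 at the accuracies $\epsilon_k=2^k\epsilon\le1$ in decreasing order, with $G=1$ and failure probability $1/T$ each. During each run, guess the output of the previous run, or any point during the first. Afterwards, keep the last output.

Each round of run $k$ costs $O(\epsilon_k)$. The run lasts $\alpha^{n/2}/\epsilon_k$ quantum rounds or $\alpha^n/\epsilon_k^2$ classical rounds, up to the stated polynomial factors. Later rounds cost at most $\epsilon$ each, and failures contribute $O(\log(2/\epsilon))$. This proves the first part.

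For the asymptotic formula, fix $c\in(0,1/2)$. Define $\epsilon_\pm$ by requiring that the corresponding $\alpha_\pm$ satisfy $\alpha_\pm^{n/2}=e^{(1\pm c)\lambda}$. Then $\alpha_\pm=O(1)$. Concavity of $s\mapsto1-e^{-s}$ gives
$$\frac{\epsilon^*}{1+c}\le\epsilon_+\le\epsilon^*\le\epsilon_-\le\frac{\epsilon^*}{1-c}\le1.$$

Use the first part with $\epsilon_-$. The polynomial factors are $e^{o(\lambda)}$. In both models the additive term is therefore at most $\delta T\,e^{-c\lambda+o(\lambda)}=o(\epsilon^*T)$.

For the lower bound, use Lemma 4 with $\epsilon_+$ on the body $\Delta$, normalized by an affine map. Then $f$ takes values in $[0,1]$, and
$$p=O(n)\,e^{-2(1+c)\lambda},\qquad\epsilon_+=O(n\delta).$$
Consequently $p\epsilon_+^2T^2$ in the quantum case, and $p\epsilon_+^2T$ in the classical case, is $O(n^3)e^{-2c\lambda}=o(1)$. By Lemma 5, each guess lies in $A$ with probability $o(1)$, uniformly over the rounds. Every other guess costs at least $\epsilon_+$. Letting $c\to0$ completes the proof. ∎

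## References

- [ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [AGJK20] A. Ambainis, A. Gilyén, S. Jeffery, M. Kokainis. Quadratic speedup for finding marked vertices by quantum walks. STOC 2020.
- [AK91] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
- [Bel13] A. Belovs. Quantum walks and electric networks. arXiv:1302.3143.
- [BLNR15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.
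- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [GL80] D. P. Gaver, P. A. W. Lewis. First-order autoregressive gamma sequences and point processes. Adv. Appl. Probab., 1980.
- [HS87] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.
- [HS95] B. Hesselbo, R. B. Stinchcombe. Monte Carlo simulation and global optimization without parameters. Phys. Rev. Lett., 1995.
- [Ker26] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
- [LS88] G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. Trans. Amer. Math. Soc., 1988.
- [LSW20] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
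- [LV06] L. Lovász, S. Vempala. Hit-and-run from a corner. SIAM J. Comput., 2006.
- [LZ22] T. Li, R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. NeurIPS 2022.
- [Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A, 2015.
- [MR02] N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. Ann. Appl. Probab., 2002.
- [Pid19] S. Piddock. Quantum walk search algorithms and effective resistance. arXiv:1912.04196.
- [RL16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NIPS 2016.
- [SBBK08] R. Somma, S. Boixo, H. Barnum, E. Knill. Quantum simulations of classical annealing processes. Phys. Rev. Lett., 2008.
- [SV15] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NIPS 2015.
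- [Sze04] M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS 2004.

## Appendix

**Roadmap.** Appendix A turns inequalities (5) and (6) into algorithms. Appendix B proves those inequalities for approximately convex functions.

## A Proof of Theorem 3

### A.1 The resolvent

Put $\eta=1/(m^2\Lambda)$. For $\kappa\in[0,1]$, define
$$\mathcal R_{b,\kappa}=\eta\,(\eta+I-P_b+\kappa1_M)^{-1}.$$
This is a self-adjoint contraction on $L^2(\pi_b)$.

It has a probabilistic meaning. At a state $z$, choose among *stopping*, *taking a step of $P_b$* and *reporting $z$*, with probabilities proportional to $\eta$, $1$ and $\kappa1_M(z)$. Continue until the process stops or reports. Then $\mathcal R_{b,\kappa}h(z)$ is the expected value of $h$ at the stopping state, with a report counted as zero. In particular, $\mathcal R_{b,\kappa}$ also contracts the supremum norm. The expected number of steps is at most $1/\eta$.

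If $|h|\le1$ and $v=\mathcal R_{b,\kappa}h$, then $|v|\le1$ and
$$\mathcal E_b(v)+\kappa\|1_Mv\|^2=\eta\langle h-v,v\rangle\le\eta.$$
The operator $\mathcal R_{b,0}$ fixes constants and preserves means. Hence (5) and (6) imply
$$\|\mathcal R_{b,0}h\|_{\pi_b}\le\frac2m\|h\|_\infty\quad\text{if }\mathbb E_{\pi_b}h=0,\qquad\qquad\|\mathcal R_{0,1}\mathbf 1\|_{\pi_0}\le\frac2m.\tag{8}$$

We anneal along $b_i=N-is$ for $i=0,\dots,m$, where $s=N/m$. The density ratios $u_i=d\pi_{b_{i-1}}/d\pi_{b_i}$ lie in $[e^{-s},e^s]$. Thus $|u_i-1|\le2s$ and $|\sqrt{u_i}-1|\le s$.

### A.2 The classical algorithm

Start from $\pi_N$. Run the processes $\mathcal R_{b_i,0}$ for $i=1,\dots,m$, and then run $\mathcal R_{0,1}$.

If stage $i$ starts from $\pi_{b_{i-1}}$, its output has density $\mathcal R_{b_i,0}u_i$ relative to $\pi_{b_i}$. By (8), its total variation error is at most $4s/m$. So the last process starts within $4s$ of $\pi_0$.

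From $\pi_0$, that process stops without a report with probability $\langle\mathbf 1,\mathcal R_{0,1}\mathbf 1\rangle\le2/m$. The total failure probability is at most $0.06$. Stopping after $10(m+1)/\eta=O(m^3\Lambda)$ steps adds at most $0.1$.

### A.3 The quantum algorithm

**Implementing the resolvent.** Take $V$ and $S$ for the chain $P_b$. With blank ancillas suppressed, define
$$Wh=\frac{\sqrt\eta}{2}|1\rangle h+\frac1{\sqrt2}|2\rangle Vh+\frac{\sqrt\kappa}{2}|3\rangle h+\frac{\sqrt{2-\eta-\kappa}}{2}|4\rangle h,$$
$$\Pi=|1\rangle\langle1|\otimes I+|2\rangle\langle2|\otimes\frac{I-S}{2}+|3\rangle\langle3|\otimes1_M.$$
Then $W$ is an isometry, and $X=\Pi W$ satisfies
$$X^\dagger X=\tfrac14(\eta+I-V^\dagger SV+\kappa1_M)\succeq\tfrac\eta4I.$$
Direct multiplication shows that the projector $X(X^\dagger X)^{-1}X^\dagger$ acts as
$$|1\rangle h\ \longmapsto\ |1\rangle\,\mathcal R_{b,\kappa}h\ +\ |2\rangle(\cdots)\ +\ |3\rangle\sqrt{\kappa/\eta}\;1_M\mathcal R_{b,\kappa}h.\tag{9}$$
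By Fact 1, we can implement (9) within error $m^{-2}$ using $O(m/\sqrt\eta)=O(m^2\sqrt\Lambda)$ queries.

**Annealing.** Start from $|\pi_N\rangle$. For $i=1,\dots,m$, apply (9) with $(b,\kappa)=(b_i,0)$ and keep the branch labeled $1$. Any other outcome counts as failure, so we track unnormalized vectors.

In $L^2(\pi_{b_i})$, the vector $|\pi_{b_{i-1}}\rangle$ is the function $\sqrt{u_i}$. Its mean is
$$1-\tfrac12\|\sqrt{u_i}-1\|^2\ge1-s^2/2.$$
Applying (8) to its centered part gives
$$\|\mathcal R_{b_i,0}\sqrt{u_i}-\mathbf 1\|\le s^2/2+4s/m.$$
All the maps are contractions. With exact projectors, the final vector is therefore within $N^2/(2m)+4N/m\le5N^2/m$ of $|\pi_0\rangle$.

**Search.** Choose $\kappa\in[\eta/3,1]$ with density proportional to $1/\kappa$. Apply (9) with $b=0$, and measure. The branch labeled $3$ contains only marked states.

To bound its weight on input $|\pi_0\rangle$, put $\chi(\kappa)=\langle\mathbf 1,\mathcal R_{0,\kappa}\mathbf 1\rangle$. By (8), $\chi(1)\le1/4$. Since $1_M\preceq I$, we also have $\chi(\kappa)\ge\eta/(\eta+\kappa)$, so $\chi(\eta/3)\ge3/4$. Differentiating the inverse gives
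$$-\chi'(\kappa)=\eta^{-1}\|1_M\mathcal R_{0,\kappa}\mathbf 1\|^2.$$
The expected weight of the branch is therefore
$$\frac1{\ln(3/\eta)}\int_{\eta/3}^1\frac\kappa\eta\,\|1_M\mathcal R_{0,\kappa}\mathbf 1\|^2\,\frac{d\kappa}\kappa=\frac{\chi(\eta/3)-\chi(1)}{\ln(3/\eta)}\ge\frac1{2\ln(3/\eta)}.$$

The annealing and implementation errors total at most $7N^2/m$ in norm. They change the success probability by at most $14N^2/m\le0.14/\ln(3/\eta)$. The algorithm applies (9) $m+1$ times, for a total of $O(m^3\sqrt\Lambda)$ queries. ∎

## B Proof of Lemma 1

We compare $w_b$ with a mixture of uniform measures on the sublevel sets of $g$. The argument uses Markov chain decomposition [MR02] and the perturbation principle of Holley and Stroock [HS87]. Weights that compensate for the volume of sublevel sets go back at least to [HS95].

Throughout, $|h|\le1$. An integral over a subset of $\Omega$ includes the answer variable $\omega$.

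### B.1 One convex set

Let $K\subseteq\Omega$ be a convex body that contains a ball of radius $1/\alpha$. Let $h_K$ be the mean of $h$ over $K$. We claim that
$$\int_K(h-h_K)^2\,d\mu\le\Lambda_0\,\mathcal D_{1_K}(h)+\zeta\operatorname{vol}K,\tag{10}$$
where
$$\Lambda_0=O\big((n\alpha D)^2(1+\ln(D/s_0))\big),\qquad\zeta=O(n^3\alpha^3D^2s_0).$$

Let $\bar h(x)=\mathbb E_\omega h(x,\omega)$. The proposals with $\xi=0$ give
$$\int_K(h-\bar h)^2\,d\mu\le2\mathcal D_{1_K}(h).$$
Jensen's inequality gives $\mathcal D_{1_K}(\bar h)\le\mathcal D_{1_K}(h)$. It remains to bound the variance of $\bar h$, for which we use Proposition 1.

Shrinking $K$ by the factor $1-\alpha s_0$ about the center of its ball shows that at most an $n\alpha s_0$ fraction of $K$ lies within $s_0$ of the boundary. Those starting points contribute at most $4n\alpha s_0$ to $\mathbb E(\bar h(x)-\bar h(x'))^2$.

From any other point, a chord that permits a displacement $s$ has length at least $\max\{|s|,s_0\}$. So the hit-and-run density of $s$ is at most $1/\max\{|s|,s_0\}$. This is $4(1+\ln(D/s_0))$ times our proposal density. Proposition 1 now gives (10).

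### B.2 The nested sublevel sets

For $-a\le j\le N$, let
$$\Omega_j=\{x\in\Omega:g(x)\le\tau e^{j/n}\},\qquad v_j=\operatorname{vol}\Omega_j,\qquad\nu_j=e^{-j}v_j.$$
There are at most $3N$ of these sets. The largest is $\Omega$, and the smallest is the core $K_{\tau/\alpha}$. By (3), each contains a ball of radius $1/\alpha$.

Since $x^\circ\in\Omega$, shrinking about $x^\circ$ by the factor $e^{-1/n}$ maps $\Omega_{j+1}$ into $\Omega_j$. Hence $v_{j+1}\le ev_j$, so the masses $\nu_j$ are nonincreasing.

Let $\ell(x)$ be the least $j\ge-a$ with $x\in\Omega_j$. By (4),
$$\ell\le\hat\ell\le\ell+a.$$
Fix $b\in[0,N]$. Put $k=\lfloor b\rfloor-a$, and define
$$\bar w=\sum_{j=k}^Ne^{-j}1_{\Omega_j}.$$
This lies between $e^{-\max\{\ell,k\}}$ and twice that value. Consequently,
$$w_b\le\bar w\le2e\,\Gamma\,w_b.\tag{11}$$
Because the sets are nested,
$$\mathcal D_{\bar w}(h)=\sum_{j=k}^Ne^{-j}\,\mathcal D_{1_{\Omega_j}}(h).\tag{12}$$

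Let $h_j$ be the mean of $h$ on $\Omega_j$, and put $E_j=e^{-j}\int_{\Omega_j}(h-h_j)^2\,d\mu$. Jensen's inequality on $\Omega_{j-1}$, together with $v_j\le ev_{j-1}$, gives
$$\nu_j(h_j-h_{j-1})^2\le eE_j.$$
By Cauchy–Schwarz and the monotonicity of the masses, every $i\ge k$ satisfies
$$\nu_i(h_i-h_k)^2\le(i-k)\sum_{j=k+1}^i\nu_j(h_j-h_{j-1})^2\le3eN\sum_{j=k}^NE_j.$$
Summing over $i$, we obtain
$$\int(h-h_k)^2\,\bar w\,d\mu=\sum_{i=k}^N\big(E_i+\nu_i(h_i-h_k)^2\big)\le O(N^2)\sum_{j=k}^NE_j.$$

Apply (10) to each $E_j$, and then use (12) and the upper bound in (11). With $Z_b=\int w_b\,d\mu$, this yields
$$\frac1{Z_b}\int(h-h_k)^2\,\bar w\,d\mu\ \le\ \Xi:=O(N^2\Gamma)\big(\Lambda_0\,\mathcal E_b(h)+\zeta\big).\tag{13}$$

### B.3 Mixing and hitting from the same inequality

Since $\bar w\ge w_b$, inequality (13) gives
$$\operatorname{Var}_{\pi_b}h\le\|h-h_k\|_{\pi_b}^2\le\Xi.\tag{14}$$

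Now take $b=0$, so that $k=-a$. On the core we have $w_0=1$, whereas $\bar w\ge\Gamma$. Thus (13) is stronger there by a factor of $\Gamma$, which offsets the small mass of the core.

Precisely, let $M_0\subseteq M$ consist of the states with $x\in C\cap\Omega_{-a}$. By (13),
$$\Gamma\int_{M_0}(h-h_k)^2\,d\pi_0\le\Xi.$$
Moreover,
$$Z_0\le\sum_{j=-a}^N\nu_j\le3N\nu_{-a}=3N\Gamma v_{-a}.$$
The hypothesis on $C$ therefore gives $\pi_0(M_0)\ge1/(6N\Gamma)$. Integrating $h_k^2\le2h^2+2(h-h_k)^2$ over $M_0$, we find
$$h_k^2\le12N\big(\Gamma\|1_Mh\|_{\pi_0}^2+\Xi\big).$$
Together with (14), this implies
$$\|h\|_{\pi_0}^2\le2h_k^2+2\Xi\le24N\Gamma\,\|1_Mh\|_{\pi_0}^2+26N\,\Xi.\tag{15}$$

Finally, choose $1/s_0$ to be a sufficiently large constant times $m^2N^3\Gamma n^3\alpha^3D^2$. The terms involving $\zeta$ in (14) and (15) are then at most $m^{-2}$. Since $\ln\Gamma\le N$, we have $\Lambda_0=\mathrm{poly}(n,\alpha,D,N,\log m)$. Inequalities (14) and (15) give (5) and (6) with $\Lambda=O(N^3\Gamma\Lambda_0)$. ∎
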